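# What a Shared Representation Transfers When Its Source Tasks Cover Different Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

A common use of multitask representation learning (MRL) is to pretrain a $k$-dimensional representation on $M$ source tasks, freeze it, and learn a linear head for a new task. For contextual bandits, Lu et al. (2025) bound the resulting regret by $\tilde O(k\sqrt t)$ plus a term that vanishes with long pretraining, provided the pretraining data cover every test input. We ask which tasks must supply that coverage. Suppose each input is covered by all but $r$ source tasks, and the target is a combination of the tasks that do cover it. We prove that for $1\le r\le k$ and large $t$, even with unlimited pretraining, the minimax transfer regret is
$$\tilde\Theta\left(k\sqrt{\binom{k+r}{r}\,t}\right).$$
One missing task therefore costs a factor $\sqrt k$, and $k$ missing tasks cost about $2^k$. The lower bound allows the agent to retrain the representation. The upper bound keeps it frozen and gives the target many competing heads. We also find the exact order of overlap that restores the usual rate. It suffices that any $k+1$ inputs be covered by a common set of tasks that generates the target, and $k$ inputs do not suffice.

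## 1. Introduction

MRL trains one backbone for several tasks, with a linear head for each. Much of its appeal lies in pooling: different tasks visit different inputs, and the backbone is trained on all of them. One hopes that a new task then needs only a new head.

Lu et al. (2025) analyze this procedure for bandits with a general representation class. They pretrain with their GFUCB algorithm and run LinUCB on the frozen features. Their Theorem 3 rests on two conditions. The target head is an $\ell_1$-bounded combination of the source heads (their Assumption 3.1). Each test input is dependent, in the eluder sense, on $\kappa T/\dim_E(\mathcal F)$ disjoint subsequences of the pretraining data (their Assumption 3.2).

The second condition has two readings. Their proof uses it for the data of every task. Its statement refers to the dataset as a whole, and a remark in their appendix lets $\kappa$ grow linearly with $M$, which suggests pooling.

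The difference matters because pretraining is itself regret minimization. A task with regret $R$ plays actions of gap at least $\Delta$ at most $R/\Delta$ times, so it need not cover inputs that are bad for it. We should expect each input to be missed by some tasks. This paper determines what that costs.

### 1.1 Our Contribution

**Minimax Regret with Missing Tasks:** If each input is missed by at most $r\le k$ tasks, and the remaining tasks still generate the target, the optimal regret is $k\sqrt{\binom{k+r}{r}t}$ up to logarithmic factors. In particular, no algorithm achieves $\tilde O(k\sqrt t)$ under the pooled reading, even when $r=1$.

**A Multihead Transfer Algorithm:** We drop source tasks at random to define regions of the input space, attach one target head to each region, and let the heads bid for each round. The agent need not know which source tasks generate the target.

**Task Diversity Does Not Remove the Cost:** The regret can be exponential in $k$ even if every input is covered by more than half of the tasks and their heads have condition number at most $3$.

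**A Sharp Condition for a Single Head:** One head suffices if any $k+1$ inputs share a set of covering tasks that generates the target. With $k$ in place of $k+1$, pretraining can be useless.

## 2. Related Work

Guarantees for representation transfer usually assume that the tasks share an input distribution, or that each source distribution covers the target (Du et al., 2021; Tripuraneni et al., 2020; Zhang et al., 2024). The closest negative result is due to Agarwal et al. (2023a). They show that transfer between low-rank MDPs can fail with only online access to the sources, and they repair this by sampling across tasks with a generative model. We keep the pretraining data fixed and quantify the regret that remains.

Our setting is also a matrix completion problem, with tasks as rows and inputs as columns. Pimentel-Alarcón et al. (2016) study which deterministic patterns identify a generic low-rank matrix. Agarwal et al. (2023b) and Simchowitz et al. (2023) extrapolate from fully observed blocks, and our proof of Theorem 2.1 uses the same anchoring idea. In supervised learning, Hazan et al. (2015) treat low-rank data with missing coordinates, and Ayme et al. (2022) analyze fitting one regression per missingness pattern. Dasarathy et al. (2026) study linear bandits with low-rank actions whose coordinates are missing independently at random. Our patterns are arbitrary, and the matrix need not be identifiable.

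Several of our tools are borrowed. The random subsets come from the probabilistic proof of set-pair inequalities (Bollobás, 1965; Tuza, 1987). Following the most optimistic model until it fails to deliver its promised reward is an idea of Maillard et al. (2013). The bonus for misspecification is that of Lattimore et al. (2020). Jin (2026) proves lower bounds using action sets built from a Gaussian posterior, as we do in Appendix B.2.

To our knowledge, the following questions have not been answered:

- How does transfer regret depend on the number of source tasks that miss an input?
- Does it help if the covering tasks are diverse?
- How much must the tasks' data overlap for one head on frozen features to work?

Section 4 answers the first two, and Section 5 answers the third.

## 3. Preliminaries

### 3.1 Notations

We write $[m]=\{1,\dots,m\}$ and $\|v\|_V^2=v^\top Vv$. Coordinate vectors are $e_i$. The letters $c,C$ denote positive universal constants, and $\tilde O,\tilde\Theta$ hide logarithmic factors.

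### 3.2 Pretraining and Transfer

An input $x\in\mathcal X$ is a context-action pair. The class $\Phi$ consists of maps from $\mathcal X$ into the unit ball of $\mathbb R^k$, and
$$\mathcal F=\{\langle\phi(\cdot),v\rangle:\phi\in\Phi,\ \|v\|\le\sqrt k\}.$$
The source tasks $f_i=\langle\phi^\star,w_i\rangle$, $i\in[M]$, and the target $f=\langle\phi^\star,w\rangle$ share an unknown $\phi^\star\in\Phi$. Their heads have norm at most $\sqrt k$, and their values lie in $[-1,1]$. Reward noise is conditionally 1-sub-Gaussian.

During pretraining, task $i$ observes rewards on a sequence $D_i$ of $T$ inputs. The agent fits a multihead model $\hat f_i=\langle\hat\phi,\hat w_i\rangle$ with $\hat\phi\in\Phi$ and $\|\hat w_i\|\le\sqrt k$.

During transfer, in each round $s\in[t]$ the agent receives a subset $\mathcal A_s$ of a known test domain $\mathcal X_0\subseteq\mathcal X$. This set may depend on the history. The agent plays $x_s\in\mathcal A_s$ and observes $R_s=f(x_s)+\eta_s$. Its regret is
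$$\operatorname{Reg}(t)=\sum_{s=1}^t\Big(\max_{x\in\mathcal A_s}f(x)-f(x_s)\Big).$$
Maxima over action sets are assumed to be attained.

### 3.3 Dependence and Coverage

Following Russo and Van Roy (2013), $x$ is *$\epsilon$-dependent* on a sequence $D$ if every $g\in\mathcal F-\mathcal F$ with $\sum_{y\in D}g(y)^2\le\epsilon^2$ satisfies $|g(x)|\le\epsilon$. Fix a depth $n\ge1$, which plays the role of $\kappa T/\dim_E(\mathcal F)$.

**Definition 1 (Coverage).** *Task $i$ covers $x$ if, for every $\epsilon>0$, $x$ is $\epsilon$-dependent on $n$ disjoint subsequences of $D_i$. The set of tasks that cover $x$ is $I(x)$.*

The sets $I(x)$ are determined by $\mathcal F$ and the data, so the agent knows them.

**Definition 2 (Generating Set).** *A set $S\subseteq[M]$ generates the target if $w=\sum_{i\in S}\lambda_iw_i$ for some $\lambda$ with $\|\lambda\|_1\le1$.*

The agent does not know which sets generate the target.

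## 4. Main Results for Missing Source Tasks

### 4.1 Assumptions

**Assumption 1.1 (Pretraining Fit).** *For a known $\beta$, we have $\sum_{i}\sum_{x\in D_i}(\hat f_i(x)-f_i(x))^2\le\beta$.*

Least squares achieves this with high probability for $\beta=\tilde O(Mk+\log\mathcal N(\Phi))$, where $\mathcal N(\Phi)$ is the sup-norm covering number at scale $1/(kMT)$ (Lu et al., 2025, Lemma 1). Our upper bounds condition on the pretraining data. We write
$$\zeta=\sqrt{\beta/n}.$$

**Assumption 1.2 (Pointwise Transferability).** *For every $x\in\mathcal X_0$, the set $I(x)$ generates the target.*

**Assumption 1.3 (Few Missing Tasks).** *For every $x\in\mathcal X_0$, we have $|I(x)|\ge M-r$.*

Assumption 1.2 excludes the obvious failure, in which the covering tasks say nothing about the target. The case $r=0$ is the per-task reading of the conditions of Lu et al.

### 4.2 Algorithm Details

The algorithm takes a feature map $\psi$ into the unit ball of $\mathbb R^k$, regions $\mathcal X_1,\dots,\mathcal X_H\subseteq\mathcal X_0$, a tolerance $\varepsilon$ and a failure probability $\delta$. Set
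$$\Gamma=k\log(1+4kt),\qquad \alpha=1+\sqrt{\Gamma+2\log(3Ht/\delta)},\qquad G(m)=4\alpha\sqrt{m\Gamma}+5\varepsilon m\sqrt\Gamma .$$

> **Algorithm 1: Multihead Transfer UCB**
>
> Every head $h\in[H]$ starts active, with $V_h=(2k)^{-2}I$, $y_h=0$, count $m_h=0$ and debt $Z_h=0$. In round $s$:
>
> 1. Each active head $h$ bids on each $x\in\mathcal A_s\cap\mathcal X_h$ the amount
> $$U_h(x)=\min\Big\{1,\ \psi(x)^\top V_h^{-1}y_h+(\alpha+\varepsilon\sqrt{m_h})\|\psi(x)\|_{V_h^{-1}}+\varepsilon\Big\}.$$
> 2. Let $(h,x_s)$ have the highest bid $U_s$. Play $x_s$ and observe $R_s$. If there is no bid, play arbitrarily and skip the remaining steps.
> 3. Update only the winner: add $\psi(x_s)\psi(x_s)^\top$ to $V_h$, $R_s\psi(x_s)$ to $y_h$, $1$ to $m_h$, and $U_s-R_s$ to $Z_h$.
> 4. If $Z_h>G(m_h)$, retire head $h$.

In this section we take $\psi=\hat\phi$ and $\varepsilon=\zeta$. For $r\ge1$, draw
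$$H=\left\lceil\sqrt{8r}\binom{k+r}{r}\log\frac{(M+1)^r}{\delta}\right\rceil$$
independent sets $P_h\subseteq[M]$, keeping each task independently with probability $k/(k+r)$. Head $h$ serves the inputs that all of its kept tasks cover:
$$\mathcal X_h=\{x\in\mathcal X_0:P_h\subseteq I(x)\}.\tag{$*$}$$
For $r=0$, use the single region $\mathcal X_0$.

### 4.3 Regret Bound

**Theorem 1.1.** *Let Assumptions 1.1 to 1.3 hold with $0\le r\le M$, and put $\iota=\log(2kMt/\delta)$. With probability at least $1-2\delta$, Algorithm 1 satisfies*
$$\operatorname{Reg}(t)\le C\iota^{3/2}(r+1)^{3/4}\,k\sqrt{\binom{k+r}{r}t}\;+\;C\sqrt{\iota k}\,\zeta t .$$

There can be $\binom Mr$ coverage patterns, yet the first term depends on $M$ only logarithmically. The binomial coefficient does not multiply the pretraining error $\zeta$. For $r=0$ the bound is $\tilde O(k\sqrt t+\sqrt k\,\zeta t)$, where Theorem 3 of Lu et al. has $\sqrt M$ in place of $\sqrt k$.

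### 4.4 Lower Bound

All our lower bounds use a linear representation class on $\mathbb R^d$ and standard Gaussian noise. They hold for every $T\ge d$ with depth $n=\lfloor T/d\rfloor$, so $\zeta$ can be arbitrarily small. They apply to every agent, including one that keeps the raw pretraining data and retrains.

**Theorem 1.2.** *Let $k\ge4$, $1\le r\le k$, $M\ge k+r$ and $t\ge300k^4\binom{k+r}{r}$. For every agent there is an instance satisfying Assumptions 1.2 and 1.3 on which*
$$\mathbb E\operatorname{Reg}(t)\ge c\,\frac kr\sqrt{\binom{k+r}{r}t}.$$
*If the target must have one fixed finite action set, the bound holds with $\sqrt{k/r}$ in place of $k/r$.*

In this range $t\ge\binom{k+r}{r}\ge2^r$, so $r\le\log_2t$. Theorems 1.1 and 1.2 therefore match up to logarithmic factors once the $\zeta$ term is negligible.

**Remark.** In these instances every input is dependent on $(M-r)\lfloor T/d\rfloor$ disjoint subsequences of the pooled data. The pooled reading of Assumption 3.2 of Lu et al. thus holds with $\kappa=\Omega(M)$. Their Theorem 3 must therefore be read with coverage by every task.

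The usual remedy in MRL is to require well-conditioned heads. It does not give a polynomial bound here, even when imposed at every input.

**Theorem 1.3.** *Let $1\le\ell\le k-2$ and $M=2k-1$. For every agent and every $t$, there is an instance satisfying Assumption 1.2 in which each input is covered by $k$ tasks, their heads form a matrix with singular values in $[1/2,3/2]$, and*
$$\mathbb E\operatorname{Reg}(t)\ge\frac1{16}\min\left\{2^{-\ell}t,\ \sqrt{\binom{k-1}{\ell}t}\right\}.$$

Taking $\ell=\lfloor(k-1)/2\rfloor$ gives $2^{\Omega(k)}\sqrt t$ for large $t$. Taking $\ell$ to be a large constant and $t=\binom{k-1}{\ell}$ rules out every bound of the form $\operatorname{poly}(k,M)\,t^{1-c}$.

### 4.5 Mechanism Behind the Binomial Coefficient

If a set $B$ generates the target with coefficients $\lambda$, then $\sum_{i\in B}\lambda_i\hat w_i$ is a correct head wherever all of $B$ has coverage. Two generating sets give the same true head, but they may give different learned heads. The linear relation between them involves many tasks, and there may be no input that all those tasks cover. Pretraining then never enforces the relation.

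The target is consequently only piecewise linear in $\hat\phi$. A piece must contain a generating set, of size at most $k$, and avoid a missing set, of size at most $r$. Separating such pairs takes about $\binom{k+r}{r}$ pieces, as in the set-pair inequality. The lower bound hides all of the target's reward in one piece.

## 5. Main Results for Overlapping Coverage

### 5.1 Assumptions

We now drop Assumption 1.3 and strengthen Assumption 1.2, which is the case $q=1$ of the following condition.

**Assumption 2.1 ($q$-wise Transferability).** *For all $x_1,\dots,x_q\in\mathcal X_0$, the set $I(x_1)\cap\dots\cap I(x_q)$ generates the target.*

No task is required to cover the whole test domain.

### 5.2 Results

**Theorem 2.1.** *Let Assumption 1.1 hold, and Assumption 2.1 with $q=k+1$. There is a linear reparametrization $\psi$ of $\hat\phi$, determined by $\hat\phi$ and $\mathcal X_0$, with the following property. Algorithm 1 with the single region $\mathcal X_0$ and $\varepsilon=(2k+1)\zeta$ satisfies, with probability at least $1-\delta$,*
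$$\operatorname{Reg}(t)=\tilde O\big(k\sqrt t+k^{3/2}\zeta t\big).$$

**Theorem 2.2.** *(a) For every $d>k$, every sufficiently large $t$ and every agent, some instance with $d$ actions satisfies Assumption 2.1 with $q=k$ and has $\mathbb E\operatorname{Reg}(t)\ge\sqrt{dt}/8$.*

*(b) Let $q\ge1$, $\ell=\lfloor\sqrt{k/6}/(q+1)\rfloor\ge1$ and $t\ge k^22^\ell$. For every agent, some instance with $M\le k$ satisfies Assumption 2.1 for this $q$ and has $\mathbb E\operatorname{Reg}(t)\ge2^{\ell/2}\sqrt t/8$.*

**Remark.** The rate $\sqrt{dt}$ is that of a $d$-armed bandit with no pretraining. So $k+1$ is the exact threshold for a guarantee that depends only on $k$ and $t$. Part (a) uses many source tasks. Part (b) shows that even with at most $k$ tasks, overlap of order $k^{0.49}$ leaves a regret that is superpolynomial in $k$.

## 6. Conclusion

A shared backbone does not automatically pool the coverage of its tasks. Missing $r$ tasks per input multiplies the transfer regret by about $\binom{k+r}{r}^{1/2}$, and a frozen backbone with many heads attains this rate. A single head is guaranteed to work once the coverage overlaps $(k+1)$-wise.

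Our lower bounds use large action sets, which the model allows. For a fixed action set, the upper and lower bounds differ by a factor $\tilde O(\sqrt k)$. We also leave open the optimal dependence on $\zeta$, the exact rate for $r>k$, and the exact rate for intermediate $q$ with few tasks.

## Appendix A. Regret Bound Analysis

### A.1 Main Proof Sketch

Call a region $\mathcal X_h$, and its head, *valid* if some $\theta_h$ with $\|\theta_h\|\le2k$ satisfies
$$|f(x)-\psi(x)^\top\theta_h|\le\varepsilon\quad\text{for all }x\in\mathcal X_h .$$
The proof has three steps. Coverage gives pointwise accuracy. The algorithm succeeds whenever valid regions cover the test domain. The random regions have this property.

**Lemma 1.** *Under Assumption 1.1, $|\hat f_i(x)-f_i(x)|\le\zeta$ whenever $i\in I(x)$.*

**Lemma 2.** *If every $x\in\mathcal X_0$ lies in a valid region, then with probability at least $1-\delta$,*
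$$\operatorname{Reg}(t)\le7\alpha\sqrt{H\Gamma t}+5\varepsilon t\sqrt\Gamma .$$

**Lemma 3.** *Under Assumptions 1.1 to 1.3, with probability at least $1-\delta$, every $x\in\mathcal X_0$ lies in a valid region of Section 4.2.*

Theorem 1.1 follows from Lemmas 2 and 3. Indeed, $\binom{k+r}{r}\le(r+1)^k$ gives $\log H=O(k\iota)$, so $\alpha^2$ and $\Gamma$ are both $O(k\iota)$. Also $H=O\big(\iota(r+1)^{3/2}\binom{k+r}{r}\big)$.

### A.2 Detailed Proof

*Proof of Lemma 1.* Let $g=\hat f_i-f_i$ and $0<\epsilon<|g(x)|$. On each of the $n$ subsequences in Definition 1, the sum of $g^2$ must exceed $\epsilon^2$. Hence $n\epsilon^2\le\beta$. Let $\epsilon$ increase to $|g(x)|$. ∎

*Proof of Lemma 2.* Fix a head and index its wins by $j$. Write $x_j,\psi_j,\eta_j,U_j$ for the input, feature, noise and bid at win $j$, and $V_m$ for its matrix after $m$ wins. By the AM–GM inequality, $\log(\det V_m/\det V_0)\le\Gamma$.

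We use two facts from Abbasi-Yadkori et al. (2011, Theorem 1 and Lemma 11):
$$\Big\|\sum_{j\le m}\psi_j\eta_j\Big\|_{V_m^{-1}}^2\le\Gamma+2\log\frac1{\delta'},\qquad \sum_{j\le m}\min\big\{1,\|\psi_j\|_{V_{j-1}^{-1}}^2\big\}\le2\Gamma.\tag{1}$$
The first holds for all $m\le t$ with probability at least $1-\delta'$, and the second always holds. The first applies because the winner is chosen before the noise is drawn.

Take $\delta'=\delta/(3H)$. By the sub-Gaussian martingale tail bound and a union bound, with probability at least $1-\delta$ every head satisfies both (1) and
$$\Big|\sum_{j\le m}\eta_j\Big|\le\sqrt{2m\log(3Ht/\delta)}\le\alpha\sqrt m\tag{2}$$
for every count $m$ that it reaches. We work on this event.

*Valid heads are optimistic.* For a valid head, let $\xi_j=f(x_j)-\psi_j^\top\theta_h$, so that $|\xi_j|\le\varepsilon$. Since $V_m\succeq\sum_{j\le m}\psi_j\psi_j^\top$, we have $\|\sum_{j\le m}\psi_j\xi_j\|_{V_m^{-1}}\le\varepsilon\sqrt m$. The regularization contributes at most $\|\theta_h\|/(2k)\le1$. Together with (1), this gives
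$$\|V_m^{-1}y_h-\theta_h\|_{V_m}\le\alpha+\varepsilon\sqrt m.$$
As $|f|\le1$ and $\alpha\ge1$, every $x\in\mathcal X_h$ then satisfies
$$0\le U_h(x)-f(x)\le2(\alpha+\varepsilon\sqrt m)\min\{1,\|\psi(x)\|_{V_m^{-1}}\}+2\varepsilon.\tag{3}$$

*Valid heads are never retired.* By (1), (2), (3) and Cauchy–Schwarz, the debt of a valid head after $m$ wins is at most
$$2(\alpha+\varepsilon\sqrt m)\sqrt{2m\Gamma}+2\varepsilon m+\alpha\sqrt m\le G(m).$$
The best input of each round therefore receives a bid from an active valid head. Hence the winning bid is at least $\max_{x\in\mathcal A_s}f(x)$.

*Summing over heads.* Consider any head, valid or not, with $m_h\ge1$ wins in total. It was active before its last win, so its debt at that point was at most $G(m_h-1)$. Apply (2) to its earlier wins and bound the last one by $2$:
$$\sum_{j\le m_h}(U_j-f(x_j))\le G(m_h)+\alpha\sqrt{m_h}+2\le7\alpha\sqrt{m_h\Gamma}+5\varepsilon m_h\sqrt\Gamma .$$
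Sum over $h$, using $\sum_hm_h=t$ and $\sum_h\sqrt{m_h}\le\sqrt{Ht}$. ∎

*Proof of Lemma 3.* Fix a set $I$ that equals $I(x)$ for some test input. Minimize $\|\lambda\|_1$ subject to $\sum_{i\in I}\lambda_iw_i=w$. This is a linear program with $k$ equality constraints, so some optimal solution has a support $B$ with $|B|\le k$. By Assumption 1.2, $\|\lambda\|_1\le1$.

Suppose $B\subseteq P_h\subseteq I$. Then $\mathcal X_h$ contains every test input with coverage set $I$. Moreover, every task in $B$ covers every input in $\mathcal X_h$. By Lemma 1, the vector $\theta_h=\sum_{i\in B}\lambda_i\hat w_i$ has error at most $\zeta$ on $\mathcal X_h$. Its norm is at most $\sqrt k$, so the region is valid. For $r=0$, taking $P_h=[M]$ finishes the proof.

For $r\ge1$, the event $B\subseteq P_h\subseteq I$ has probability at least
$$\Big(\frac{k}{k+r}\Big)^k\Big(\frac r{k+r}\Big)^r\ge\left(\sqrt{8r}\binom{k+r}{r}\right)^{-1}.$$
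Here we used $\binom{N}{Np}p^{Np}(1-p)^{N(1-p)}\ge(8Np(1-p))^{-1/2}$, valid for integers $0<Np<N$ (Cover and Thomas, 2006, Lemma 17.5.1). All $H$ draws fail with probability at most $\delta/(M+1)^r$. There are at most $(M+1)^r$ possible sets $I$, so a union bound completes the proof. ∎

*Proof of Theorem 2.1.* We use a barycentric spanner (Awerbuch and Kleinberg, 2008). Let $k'\le k$ be the dimension of the span of $\hat\phi(\mathcal X_0)$. Choose $z_1,\dots,z_{k'}\in\mathcal X_0$ whose features span a volume at least half the supremum. By Cramer's rule,
$$\hat\phi(x)=\sum_lc_l(x)\hat\phi(z_l),\qquad|c_l(x)|\le2 .$$
Fix $x$, and let $i\in I(x)\cap\bigcap_lI(z_l)$. Since $\hat f_i(x)=\sum_lc_l(x)\hat f_i(z_l)$, Lemma 1 gives
$$\Big|f_i(x)-\sum_lc_l(x)f_i(z_l)\Big|\le(2k+1)\zeta .$$
The intersection involves at most $k+1$ inputs, so it generates the target. The same inequality therefore holds with $f$ in place of $f_i$.

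Put $\psi_l(x)=c_l(x)/(2\sqrt k)$ and $\theta_l=2\sqrt k\,f(z_l)$, padding with zeros. Then $\|\psi(x)\|\le1$ and $\|\theta\|\le2k$, so the whole of $\mathcal X_0$ is valid. Apply Lemma 2 with $H=1$. ∎

## Appendix B. Lower Bounds

### B.1 Common Setup

In each hard family, $\mathcal X=\mathcal X_0$ is a subset of the unit ball of $\mathbb R^d$ that contains the coordinate vectors. A finite set of $d$ inputs is identified with those vectors. The class $\Phi$ consists of all linear maps that send $\mathcal X$ into the unit ball of $\mathbb R^k$.

Task $i$ is assigned a nonempty set $E_i$ of coordinate vectors. During pretraining it is offered singleton action sets that cycle through $E_i$. Thus every algorithm, including GFUCB, collects the same inputs.

By Cauchy–Schwarz, an input in the span of $E_i$ is $\epsilon$-dependent on each full cycle. An input outside the span is not covered, because some linear function vanishes on $E_i$ but not at that input. So task $i$ covers exactly the inputs in the span of $E_i$, at depth $\lfloor T/d\rfloor$.

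Within each family, the values of $f_i$ on $E_i$ will not depend on the hidden parameter. The pretraining data then serve only as a random seed for the agent.

We need the standard bound of Auer et al. (2002) in the following form.

**Lemma 4.** *Suppose there are $d\ge2$ arms. A uniformly random arm has mean $\mu+\Delta$ and the others have mean $\mu$. If $0<\Delta\le\frac12\sqrt{d/t}$, every agent has expected regret at least $t\Delta/4$.*

*Proof.* Let $t_a$ count the plays of arm $a$, and let $\mathbb E_0$ refer to all means being $\mu$. Pinsker's inequality gives $\mathbb E_at_a\le\mathbb E_0t_a+\frac{t\Delta}2\sqrt{\mathbb E_0t_a}$. The average over $a$ is at most $t/d+\frac{t\Delta}2\sqrt{t/d}\le3t/4$. ∎

### B.2 Proof of Theorem 1.2

It suffices to treat $M=k+r$, since we can add zero tasks that cover everything. Put $m=\max\{2,\lfloor k/(r+1)\rfloor\}$. Then $k/(4r)\le m\le k/2$ and $rm\le2k$. Let $\mathcal J$ be the family of $r$-subsets of $[k+r-m]$. Its size is
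$$N=\binom{k+r}{r}\prod_{i=0}^{m-1}\frac{k-i}{k+r-i}\ \ge\ \binom{k+r}{r}\Big(1+\frac{2r}k\Big)^{-m}\ \ge\ e^{-4}\binom{k+r}{r}.\tag{4}$$

**Inputs and coverage.** The inputs are pairs $(J,u)$, with $J\in\mathcal J$ and $u$ in the unit ball of $\mathbb R^m$. We identify $(J,u)$ with $e_J\otimes u\in\mathbb R^{Nm}$. There are $m$ *anchor* tasks, which cover everything. There are $k+r-m$ *gate* tasks, and gate $j$ covers $(J,u)$ whenever $j\notin J$. Assumption 1.3 holds.

**Features and heads.** The hidden parameter is a pair $(K,\theta)$, with $K\in\mathcal J$, $\theta\in\mathbb R^m$ and $\|\theta\|\le1/(4k)$. Split $\mathbb R^k$ into $m$ anchor coordinates and $k-m$ coordinates indexed by the gates outside $K$. Define
$$\phi^\star(K,u)=\big(\tfrac12u,\,0\big),\qquad\phi^\star(J,u)=\big(\tfrac12u,\ 2k\langle\theta,u\rangle\,e_{\min(J\setminus K)}\big)\quad\text{for }J\ne K.$$
This map belongs to $\Phi$. The anchors and the gates outside $K$ have the corresponding coordinate vectors as heads. The target and every gate in $K$ have the head
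$$w=\big(2\theta,\ -\tfrac1{2k}\mathbf 1\big),\qquad\|w\|_1\le2\sqrt m\|\theta\|+\tfrac12\le1 .$$
It follows that
$$f(J,u)=\langle\theta,u\rangle\,\mathbb I(J=K).\tag{5}$$

Assumption 1.2 holds. If $J\ne K$, a gate in $K\setminus J$ covers the input and has head $w$. If $J=K$, the covering heads include every coordinate vector, and $\|w\|_1\le1$.

Pretraining reveals nothing about $(K,\theta)$. Anchor $l$ has value $u_l/2$. A gate $j\notin K$ is nonzero only if $j=\min(J\setminus K)$, and a gate $j\in K$ is nonzero only if $J=K$. In both cases $j\in J$, so every gate vanishes on its own data.

**Fixed action set.** Offer the $mN$ inputs $(J,e_l)$. Take $\theta=\Delta e_l$, with $(K,l)$ uniform and $\Delta=\frac12\sqrt{mN/t}\le1/(4k)$. By (5) and Lemma 4, the regret is at least $\sqrt{mNt}/8$. With (4), this proves the second claim.

**Adaptive action sets.** Let $\sigma^2=mN/(12t)$ and $\rho=\sigma\sqrt m$. The condition on $t$ gives $\rho\le1/(120k)$. Draw $K$ uniformly and $\theta\sim\mathsf N(0,\sigma^2I_m)$, and run the agent on the reward function (5). We deal with $\|\theta\|>1/(4k)$ at the end.

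For each $J$, summing over past plays of the form $(J,u_s)$, define
$$V_J=\sigma^{-2}I+\sum u_su_s^\top,\qquad\mu_J=V_J^{-1}\sum R_su_s .$$
In each round, offer all inputs $(J,u)$ with $u\perp\mu_J$. This rule depends only on the history.

Given $K$ and the history, $\theta$ has law $\mathsf N(\mu_K,V_K^{-1})$. Every offered input therefore has conditional mean zero, so **the agent's expected total reward is zero**. It remains to bound the optimal reward from below.

Let $\mathbb P_K$ be the law of the interaction given $K$, and $\mathbb P_0$ its law when rewards are pure noise. Let $t_K$ count the plays with $J=K$. Under $\mathbb P_K$, such a play has conditional reward law $\mathsf N(0,1+v)$, where $v=u^\top V_K^{-1}u\le\sigma^2$. All other plays have law $\mathsf N(0,1)$. Since $\mathrm{KL}(\mathsf N(0,1)\,\|\,\mathsf N(0,1+v))\le v^2/4$, the chain rule gives
$$\frac1N\sum_K\mathrm{KL}(\mathbb P_0\|\mathbb P_K)\le\frac{\sigma^4t}{4N}=\frac{m^2N}{576t}\le\frac18 .$$
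By Markov's inequality, the average of $\mathbb P_0(t_K>4t/N)$ over $K$ is at most $1/4$. Pinsker's and Jensen's inequalities then give
$$\frac1N\sum_K\mathbb P_K(t_K\le4t/N)\ge\frac12.\tag{6}$$

Consider a round before which $K$ has been played at most $4t/N=m/(3\sigma^2)$ times. Then $\operatorname{tr}V_K\le4m/(3\sigma^2)$, so
$$\operatorname{tr}V_K^{-1}\ge m^2/\operatorname{tr}V_K\ge\tfrac34m\sigma^2.$$
Let $\Pi$ be the projection onto $\mu_K^\perp$. The best offered reward is $\|\Pi\theta\|$. Conditionally on $K$ and the history, $\Pi\theta$ is a centered Gaussian vector. Since $V_K^{-1}\preceq\sigma^2I$ and $m\ge2$,
$$\mathbb E\|\Pi\theta\|^2\ge\big(\tfrac34m-1\big)\sigma^2\ge\rho^2/4 .$$
A centered Gaussian vector $Y$ satisfies $\mathbb E\|Y\|^4\le3(\mathbb E\|Y\|^2)^2$, so Hölder's inequality gives $\mathbb E\|Y\|\ge(\mathbb E\|Y\|^2/3)^{1/2}$. The best reward in such a round therefore has conditional mean at least $\rho/\sqrt{12}$. In every other round it is nonnegative. By (6), the Bayesian regret is at least $t\rho/(2\sqrt{12})\ge t\rho/7$.

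The regret always lies between $0$ and $2t\|\theta\|$. Parameters with $\|\theta\|>1/(4k)$ thus contribute at most
$$8kt\,\mathbb E\|\theta\|^2=8kt\rho^2\le t\rho/15.$$
Hence some admissible $(K,\theta)$ has expected regret at least $t\rho/14\ge m\sqrt{Nt}/49$. Combining this with (4) and $m\ge k/(4r)$ proves the theorem. ∎

### B.3 Proof of Theorem 1.3

The inputs are the $\ell$-subsets $x$ of $[k-1]$, so $d=\binom{k-1}{\ell}\ge2$. Number the feature coordinates $0,\dots,k-1$. Task $0$ has head $e_0$ and covers everything. For $j\in[k-1]$ and $b\in\{0,1\}$, task $(j,b)$ covers $x$ exactly when $\mathbb I(j\in x)=b$. Each input is covered by $k$ tasks.

The hidden parameter is an input $a=\{a_1<\dots<a_\ell\}$. Put $a_0=0$. Task $(a_i,1)$ has head $e_{a_i}-\frac12e_{a_{i-1}}$, and every other task $(j,b)$ has head $e_j$. Define
$$\phi^\star(x)=\sum_{i=0}^{\ell}2^{-i-1}\,\mathbb I(a_1,\dots,a_i\in x)\,e_{a_i}.$$
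Then $\|\phi^\star(x)\|^2\le1/3$, so all values lie in $[-1,1]$.

Task $0$ always has value $1/2$. If $a_i\in x$, the two terms in the value of task $(a_i,1)$ cancel. If $a_i\notin x$, task $(a_i,0)$ has value zero. Tasks $(j,b)$ with $j\notin a$ vanish everywhere. Thus the covered values do not depend on $a$.

At every input, the covering heads form a matrix $I-\frac12S$, where $S$ is a 0/1 matrix with at most one nonzero entry in each row and column. Its singular values lie in $[1/2,3/2]$, and its inverse has $\ell_1\to\ell_1$ norm at most $2$. Hence $w=\gamma e_{a_\ell}$ satisfies Assumption 1.2 for any $0<\gamma\le1/2$.

The target is $f(x)=\gamma2^{-\ell-1}\mathbb I(x=a)$. Apply Lemma 4 with $\Delta=\min\{2^{-\ell-2},\frac12\sqrt{d/t}\}$. ∎

### B.4 Proof of Theorem 2.2

**Part (a).** Let the inputs be $[d]$, and put $v_x=k^{-1/2}\big(1,x/d,\dots,(x/d)^{k-1}\big)$. Any $k$ of these vectors are linearly independent. For a hidden input $a$ and $\gamma\in[0,1]$, set
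$$\phi^\star(x)=\tfrac12\big(1+\gamma\,\mathbb I(x=a)\big)v_x .$$
For every $k$-set $Y\subseteq[d]$ and every $y\in Y$, there is a task that covers $Y$. Its head is determined by
$$\langle\phi^\star(x),w_{Y,y}\rangle=\tau\,\mathbb I(x=y)\quad\text{for }x\in Y.$$
Choose $\tau\in(0,1]$, depending only on $d$ and $k$, so that all these heads have norm at most $1$. The covered values do not depend on $a$.

Let $w=(\tau/k)e_1$. For every $Y$ we have $w=\sum_{y\in Y}(f(y)/\tau)\,w_{Y,y}$, and $|f(y)|/\tau\le1/k$. So Assumption 2.1 holds with $q=k$.

The target is constant except at $a$, where it is larger by $\tau\gamma/(2k^{3/2})$. For large $t$, choose $\gamma$ to make this gap $\frac12\sqrt{d/t}$ and apply Lemma 4.

**Part (b).** Let the inputs be $\{0,1\}^\ell$, so $d=2^\ell$. Put $m=2(q+1)^2\ell$ and $\tau=k^{-1/2}$.

Choose sets $A_x\subseteq[m]$ such that none is contained in the union of at most $q$ others. This is a cover-free family (Erdős et al., 1985). To see that one exists, include each element in each set independently with probability $1/(q+1)$. An element lies in a given set and outside at most $q$ given others with probability at least $1/(e(q+1))$. The failure probability is therefore at most $d^{q+1}\exp(-m/(e(q+1)))<1$.

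For each $i\in[m]$, an anchor task covers everything and has value $f_i(x)=\tau\,\mathbb I(i\in A_x)$. For each $i\in[m]$, $j\in[\ell]$ and $b\in\{0,1\}$, a gate $(i,j,b)$ covers every input except those with $i\in A_x$ and $x_j=b$. The number of tasks is $M=m(2\ell+1)\le6(q+1)^2\ell^2\le k$.

Given the hidden input $a$, set $f_{i,j,b}(x)=\tau$ if $i\in A_x$, $x_j=b$, and $j$ is the first position at which $x$ differs from $a$. Otherwise set it to zero. Every gate vanishes on the inputs it covers. For each $i\in A_a$,
$$f_i(x)-\sum_{j=1}^{\ell}f_{i,j,1-a_j}(x)=\tau\,\mathbb I(x=a).\tag{7}$$

Let $\phi^\star(x)$ be the vector of all source values, padded with zeros. Its norm is at most $1$. Let each source head be the projection of the corresponding coordinate vector onto the span of the features. A vector in this span is determined by its inner products with the features, so identities between reward functions are also identities between heads.

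Take $f(x)=\Delta\,\mathbb I(x=a)$, with its head in the same span, where
$$\Delta=\tfrac12\sqrt{d/t}\le\frac1{2k}\le\frac{\tau}{\ell+1}.$$
Given any $q$ inputs, choose $i\in A_a$ that lies outside $A_x$ for each of them other than $a$. All $\ell+1$ tasks in (7) cover all $q$ inputs. They generate the target, because $(\ell+1)\Delta/\tau\le1$. Thus Assumption 2.1 holds, and Lemma 4 gives regret at least $2^{\ell/2}\sqrt t/8$. ∎
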